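# The optimal first-order complexity of polynomial minimization without bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient evaluations are needed to find an $\epsilon$-stationary point of a nonconvex polynomial of degree $d$ over a closed convex set, when the iterates are not assumed bounded. The dimension-free complexity is $\Theta(\epsilon^{-d})$ if the polynomial is bounded below on the feasible set. For even $d$ it drops to $\Theta(\epsilon^{-3d/4})$ if the polynomial is bounded below on the whole space, as every least-squares loss is, and to $\Theta(\epsilon^{-2d/3})$ if there are no constraints. The first rate is attained by the coordinate projected gradient method of Chorobura, Lupu and Necoara. The other two are attained by an accelerated method with adaptive stepsizes. The lower bounds hold for all randomized algorithms and are realized by polynomials over boxes. For orthogonal nonnegative matrix factorization with a large penalty weight $\lambda$ and an orthogonal start, the accelerated method needs $O(\lambda^{3/4}\epsilon^{-2})$ gradients.

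## I. INTRODUCTION

This paper concerns the cost of computing an approximate stationary point of

$$\min_{x\in\mathbb R^n}F(x):=h(x)+\phi(x),\tag{1}$$

where $h$ is a polynomial of degree $d=p+2\ge3$ and $\phi$ is the indicator function of a closed convex set $Q$. Matrix and tensor factorization, phase retrieval and quadratic penalties for orthogonality all have this form. The Hessian of $h$ grows like $\|x\|^p$, and the level sets are often unbounded. The usual remedy is to assume that the iterates stay bounded, but the resulting rates contain constants that cannot be read off the problem. We ask what can be guaranteed from the coefficients and the initial gap alone, and which methods are then optimal.

*Previous work.* Chorobura, Lupu and Necoara [1] proposed a cyclic coordinate projected gradient method (CPGD) whose stepsize follows the growth of the Hessian; see also [2]. Their rates assume bounded iterates and depend on unknown Kurdyka–Łojasiewicz constants. Bregman methods handle the same growth through a polynomial kernel [3], [4]. For these methods, Zhang [5] removed the boundedness assumption by confining the run to a ball of radius $O(1/\epsilon)$. In our normalization his bound has order $\epsilon^{-d}$, and he gives an example on which the analysis is tight.

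More is known under global Lipschitz bounds on the derivatives. Without constraints, a Lipschitz third derivative gives the rate $\epsilon^{-5/3}$ up to a logarithm [6]. Building on [7], Zhou [8] proved this exponent optimal, and [9] treats randomized algorithms. With constraints, higher-order smoothness does not improve on $\epsilon^{-2}$ [10]. These lower bounds do not settle the polynomial case, since a polynomial with globally Lipschitz gradient is quadratic. To our knowledge, the optimal complexity of (1) was open for every $d\ge3$.

*Contributions.* With no bound on the level sets, the optimal number of gradient evaluations is as follows. In the last two rows $d$ is even.

| Problem class | Degree $d$ | Quartics |
|---|---|---|
| $h$ bounded below on $Q$ | $\Theta(\epsilon^{-d})$ | $\epsilon^{-4}$ |
| $h$ bounded below on $\mathbb R^n$ | $\Theta(\epsilon^{-3d/4})$ | $\epsilon^{-3}$ |
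| $h$ bounded below, $Q=\mathbb R^n$ | $\Theta(\epsilon^{-2d/3})$ | $\epsilon^{-8/3}$ |

(i) CPGD with a fixed number of blocks attains the first rate. It does no better on the two smaller classes.

(ii) One restarted accelerated method attains the other two rates. In the second row the gain comes from the values of $h$ *outside* the feasible set, which limit the negative curvature inside it.

(iii) We prove matching lower bounds for all randomized algorithms. They are sharp in the size of the coefficients and the initial gap. In the first two rows they are also sharp in the radius of the level set, when it is finite. Polynomials have no flat regions in which to conceal information, so we conceal it under a small Gaussian polynomial.

*Content.* Section II fixes the assumptions and the oracle model. Section III gives the algorithms and their complexity, and Section IV the lower bounds. Section V treats orthogonal nonnegative matrix factorization. All lemmas are proved in the appendix.

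## II. PRELIMINARIES

The norm of a tensor is its multilinear operator norm. For a symmetric tensor $A$ of order $j$ it equals $\max_{\|e\|=1}|A[e]^j|$, by a classical theorem of Banach. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. After a translation, the starting point is $x_0=0$.

**Assumption 1.** Numbers $H\ge\Delta\ge\epsilon>0$ and $R_0\in[1,\infty]$ are given, and:

A.1: $h$ is a polynomial of degree at most $d=p+2$, with $\|\nabla^jh(0)\|\le H$ for $j=1:d$.

A.2: $Q$ is closed and convex, and $0\in Q$.

A.3: $h(0)-\inf_Qh\le\Delta$.

A.4: Every $x\in Q$ with $h(x)\le h(0)$ satisfies $\|x\|\le R_0$.

Our main case is $R_0=\infty$, in which A.4 is void. We do not assume that a minimizer exists.

**Definition 1.** The class $\mathcal P_1$ consists of all problems, in all dimensions, that satisfy Assumption 1. For even $d\ge4$, the subclass $\mathcal P_2$ is defined by $h(0)-\inf_{\mathbb R^n}h\le\Delta$, and the subclass $\mathcal P_3\subset\mathcal P_2$ by $Q=\mathbb R^n$.

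Taylor expansion at the origin gives

$$\|\nabla^jh(x)\|\le H(1+\|x\|)^{d-j},\qquad j=1:d.\tag{2}$$

As in [1], stationarity is measured by $S_F(x)=\operatorname{dist}(0,\nabla h(x)+N_Q(x))$, where $N_Q$ is the normal cone. A point $x\in Q$ is *$\epsilon$-stationary* if $S_F(x)\le\epsilon$. Every feasible direction $b$ at $x$ satisfies

$$\langle\nabla h(x),b\rangle\ge-S_F(x)\|b\|.\tag{3}$$

A *first-order algorithm* knows $Q$ and the constants in Assumption 1. An oracle call at any $x\in\mathbb R^n$ returns $h(x)$ and $\nabla h(x)$. The queries and the output are measurable functions of a random seed and of the earlier answers.

Set

$$R=\min\{R_0,\Delta/\epsilon\},\qquad\kappa=\frac{HR^d}{\Delta},\qquad\tau=\frac{\Delta}{R\epsilon}.$$

All three numbers are at least one. The three complexities are

$$\mathcal T_1=\kappa\tau^2,\qquad\mathcal T_2=\kappa^{3/4}\tau^2,\qquad\mathcal T_3=\kappa^{2/3}\tau^{5/3}.$$

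For $R_0=\infty$ we have $\tau=1$ and $\kappa=H\Delta^{d-1}\epsilon^{-d}$, which gives the table above. For a sequence $(x_k)$ we write $w_k=1+\|x_k\|$ and $\delta_k=h(x_k)-h(x_{k+1})$.

## III. PROJECTED GRADIENT ALGORITHMS

This section uses A.1 only through (2), with $j=1,2$ for CPGD and $j=1,2,4$ for the accelerated method. The results therefore also cover non-polynomial functions with that growth.

Let $Q=\prod_{i=1}^NQ_i$, and let $x^{(i)}=U_i^Tx$ be the $i$th block of $x$. We run the method of [1] with both of its constants equal to $2^{p-1}H$.

**Algorithm 1 (CPGD).** To pass from $x_k$ to $x_{k+1}$, start at $x=x_k$ and do the following for $i=1:N$.

1. Find $\alpha\ge0$ with $H_F\alpha=\|U_i^T\nabla h(x)\|$, where $H_F=4^{p-1}H(\|x\|^p+\alpha^p)+2^{p-1}H$.
2. Replace $x^{(i)}$ by $\operatorname{proj}_{Q_i}\big(x^{(i)}-U_i^T\nabla h(x)/H_F\big)$.

**Lemma 1.** On $\mathcal P_1$, the iterates of CPGD satisfy $w_{k+1}\le3w_k$ and

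$$\delta_k\ge cHw_k^p\|x_{k+1}-x_k\|^2,\qquad S_F(x_{k+1})\le C\sqrt N\,Hw_k^p\|x_{k+1}-x_k\|.$$

**Theorem 1.** On $\mathcal P_1$, CPGD reaches an $\epsilon$-stationary point within $CN^{d/2}\mathcal T_1$ cycles. Its iterates satisfy $\|x_k\|^d\le Ck\Delta/H$.

*Proof.* While $S_F(x_{k+1})>\epsilon$, Lemma 1 gives

$$\epsilon\|x_{k+1}-x_k\|\le C\sqrt N\delta_k,\qquad\epsilon^2\le CNHw_k^p\delta_k.$$

Since $\sum_k\delta_k\le\Delta$, the first inequality and A.4 give $w_k\le C\sqrt NR$. The second then bounds the number of such cycles by $CN^{d/2}HR^p\Delta/\epsilon^2=CN^{d/2}\mathcal T_1$. Finally, Lemma 1 and the Cauchy–Schwarz inequality give

$$\|x_k\|^{d/2}\le w_k^{d/2}-1\le C\sum_{j<k}w_j^{p/2}\|x_{j+1}-x_j\|\le C\sqrt{k\Delta/H}.\qquad\blacksquare$$

Taking $N=1$ covers every convex set $Q$.

To go faster, we use the fact that a function with little room to decrease along a line is almost convex on that line. The next lemma is a five-point form of the inequality $\varphi''\ge-C\sqrt\varphi$ for nonnegative functions with bounded fourth derivative (cf. [11]). Related estimates appear in [6].

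**Lemma 2.** Let $\theta,\rho>0$ and let $|\varphi''''|\le\theta/\rho^4$ on $[-2\rho,2\rho]$. If $\varphi(s\rho)\ge\varphi(0)-\theta$ for $s=\pm1,\pm2$, then $\varphi''\ge-2\theta/\rho^2$ on $[-\rho/3,\rho/3]$.

The method below combines this lemma with the convexity monitoring of [6] and with the decreasing momentum of [12], [13].

**Algorithm 2 (restarted projected accelerated gradient, RPAG).** While $S_F(x_k)>\epsilon$, perform the following epoch.

1. Put $M=H(4w_k)^{p-2}$. Take $\theta=\Delta$ for $\mathcal P_2$, and $\theta=(\epsilon^4/M)^{1/3}$ for $\mathcal P_3$. Set
$$\rho=(\theta/M)^{1/4},\quad\nu=288\,\theta/\rho^2,\quad\ell=H(4w_k)^p+\nu,\quad K=\lceil\sqrt{\ell/\nu}\,\rceil,$$
and $h_k(z)=h(z)+\frac\nu2\|z-x_k\|^2$.
2. Put $t_{K-1}=2$ and $\beta_0=0$. For $j=K-1,\dots,1$, set $t_{j-1}=1+\sqrt{t_j^2-t_j+1}$ and $\beta_j=(t_j-1)/t_{j-1}$.
3. Put $z_{-1}=z_0=x_k$. For $j=0:K-1$, set $y_j=z_j+\beta_j(z_j-z_{j-1})$, call Probe$(z_j,y_j)$, and set
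$$z_{j+1}=\operatorname{proj}_Q\big(y_j-\nabla h_k(y_j)/\ell\big).$$
4. Call Probe$(z_K,y_j)$ for $j=0:K-1$, and set $x_{k+1}=z_K$.

Probe$(a,b)$ evaluates $h$ first at $a$ and then, if $b\ne a$, at $a+s\rho(b-a)/\|b-a\|$ for $s=\pm1,\pm2$. At the first value below $h(x_k)-\theta$, the epoch is aborted and that point becomes $x_{k+1}$.

With the choice $\theta=\Delta$ on $\mathcal P_2$, no such value exists, so the probes can be omitted.

**Lemma 3.** Every epoch of RPAG satisfies $x_{k+1}\in Q$ and $\delta_k\ge0$. If $S_F(x_{k+1})>\epsilon$, then

$$\delta_k\ge\frac{\epsilon^2}{400\,\nu},\qquad\epsilon\|x_{k+1}-x_k\|\le29\,\delta_k.$$

**Theorem 2.** RPAG finds an $\epsilon$-stationary point with at most $C\mathcal T_2$ oracle calls on $\mathcal P_2$, and at most $C\mathcal T_3$ calls on $\mathcal P_3$.

*Proof.* By Lemma 3 and A.4, every epoch that is executed has $w_k\le30R$. Also $\theta\le\Delta\le M$, so $\rho\le1$ and $\nu=288M\rho^2\le288M$. Hence $M\le C\kappa\Delta/R^4$ and $\ell\le C\kappa\Delta/R^2$. For the two choices of $\theta$ we get, respectively,

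$$\nu=288\sqrt{M\Delta}\le C\kappa^{1/2}\frac{\Delta}{R^2},\qquad\nu=288M^{1/3}\epsilon^{2/3}\le C\kappa^{1/3}\tau^{-2/3}\frac{\Delta}{R^2}.$$

Each epoch other than the last costs at most $C\sqrt{\ell/\nu}\le C\sqrt{\ell\nu}\,\delta_k/\epsilon^2$ calls. Summing over $k$ gives $C\mathcal T_2$ and $C\mathcal T_3$. The last epoch has $K\le2+w_k/\rho$. This is at most $C\kappa^{1/4}$ in the first case and $C(\kappa\tau)^{1/3}$ in the second, so it is absorbed. $\blacksquare$

For fixed finite $R_0$ the bound on $\mathcal P_2$ is still of order $\epsilon^{-2}$, in agreement with [10]. It is nevertheless smaller than $\mathcal T_1$ by the factor $\kappa^{1/4}$. For least squares, accelerated Levenberg–Marquardt methods obtain a related gain through access to the residual map [14]. Here only $h$ and $\nabla h$ are used.

## IV. LOWER COMPLEXITY BOUNDS

The hard instances consist of a slope and a form of degree $d$. The slope pushes every stationary point far from the origin. There the form is stiff and acts as a chain whose variables must be found one at a time.

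The potential $\Upsilon$ below is a homogeneous polynomial version of the one in [7]. Replacing each link of a chain by a quadratic block is the idea of [8], although our blocks are different.

Let $\tau_0=\lfloor\tau\rfloor$, let $\mu$ be a large integer, and put

$$T=\mu\tau_0^2,\qquad\sigma=\frac1{\mu\tau_0},\qquad m=\begin{cases}1&\text{in case 1},\\\lfloor\sqrt\mu\rfloor&\text{in case 2},\\\mu\tau_0&\text{in case 3},\end{cases}\qquad J=mT.$$

Case $i$ will produce a problem in $\mathcal P_i$. Note that $\mu\sigma^2T=1$ and $m\le T$.

The variable is $y=(t,x)\in\mathbb R\times\mathbb R^n$, and $r=\|y\|$. Given an injection $\pi:\{1,\dots,J\}\to\{1,\dots,n\}$, the chain variables are $z_0=\sigma t$ and $z_j=x_{\pi(j)}$.

In case 1, let

$$g(y)=-t+\|x\|^2-\mu t^p\sum_{j=1}^Jz_{j-1}z_j,\qquad Q=[0,1]\times[0,\sigma]^n.$$

In cases 2 and 3, put $u_i=z_{im}$ for $i=0:T$. Put $v_j=z_j$ if $m$ divides $j$, and $v_j=\sqrt m\,z_j$ otherwise. Let

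$$g(y)=-t+r^d+\mu r^pq+r^{p-2}B,\qquad q=\frac m2\sum_{j=1}^J(v_j-v_{j-1})^2.$$

The quartic form $B$ and the set $Q$ are

$$\text{case 2:}\quad B=\Big(r^2-\mu\sum_{i=1}^Tu_i^2\Big)^2,\qquad Q=\mathbb R\times[0,c_1\sigma/2]^n,$$

$$\text{case 3:}\quad B=\frac1T\sum_{i=1}^T\Upsilon(t,u_i/\sigma),\qquad Q=\mathbb R^{1+n}.$$

Here $\Upsilon(t,u)=u^4/4-tu^3/3+t^4/12\ge0$. The constant $c_1\in(0,1]$ depends only on $d$ and is fixed in the appendix.

In every case we can write

$$g=g_0(y)+\sum_{k=1}^4g_k(y)P_k(z_1,\dots,z_J),$$

where $g_0$ does not depend on $\pi$ and $P_k$ is a form of degree $k$. The weights $(g_1,\dots,g_4)$ are $(t^{p+1},t^p,0,0)$ in case 1, and $(tr^p,r^p,tr^{p-2},r^{p-2})$ otherwise. The forms have the following *chain property*: $P_1$ is a multiple of $z_1$, and in each monomial of $P_2,P_3,P_4$ the two largest indices, counted with multiplicity, differ by at most one.

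An exact gradient of $g$ at a generic point would expose the chain coordinates. We therefore use

$$\tilde g(y)=g(y)+\sum_{k=2}^4g_k(y)\,\Gamma_k[x]^k,$$

where $\Gamma_k$ is a small tensor of order $k$, not necessarily symmetric.

**Lemma 4.** There are $c_0\in(0,1]$ and $\mu_0$, depending only on $d$, with the following property. For $\mu\ge\mu_0$ there is $\eta>0$, independent of $n$ and $\pi$, such that whenever all $\|\Gamma_k\|\le12\eta$:

(i) $\|\nabla^j\tilde g(0)\|\le2$ for $1\le j<d$, and $\|\nabla^d\tilde g\|\le C\mu m^2$.

(ii) $\tilde g(0)=0$ and $\tilde g\ge-2$ on $Q$. In cases 2 and 3 this bound holds on the whole space. Moreover $\tilde g>0$ at all points of $Q$ with $r>3$.

(iii) Every $c_0/(2\tau_0)$-stationary point of $\tilde g$ over $Q$ satisfies $t\ge c$, $\|x\|\le2$ and $z_J\ge c\sigma$.

The next lemma shows that an arbitrarily small random perturbation conceals the chain. It extends to polynomial chains the idea, used in [15] for eigenvector problems, of hiding a planted direction in a Gaussian matrix.

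**Lemma 5.** Fix $\mu$, $\tau_0$ and $\eta>0$. Let $\pi$ be uniformly random, and let the entries of the $\Gamma_k$ be independent $N(0,\eta^2/n)$ variables, independent of $\pi$. Let $(\hat t,\hat x)$ be the output of any first-order algorithm that makes fewer than $J$ calls to $\tilde g$. Then, for every $a>0$,

$$\Pr\big(|\hat x_{\pi(J)}|>a\|\hat x\|\big)\to0\qquad\text{as }n\to\infty.$$

**Theorem 3.** There are $c,\kappa_0>0$, depending only on $d$, such that the following holds. Let $i\in\{1,2\}$ and $\kappa\ge\kappa_0$, or let $i=3$ and $\kappa\ge\kappa_0\tau^2$. For every randomized first-order algorithm that makes fewer than $c\mathcal T_i$ calls, there is a problem in $\mathcal P_i$ on which its output is $\epsilon$-stationary with probability less than $1/2$. The set $Q$ of this problem is a product of intervals.

*Proof.* Put $\Lambda=4/c_0$ and consider $h(y)=\frac\Delta2\tilde g(\Lambda y/R)$ over $(R/\Lambda)Q$. Suppose first that all $\|\Gamma_k\|\le12\eta$. Lemma 4(ii) gives A.3 and A.4, and also the global lower bound in cases 2 and 3.

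Since $H\ge\Delta$, we have $HR^j/\Delta\ge\kappa^{j/d}$. By Lemma 4(i), A.1 therefore holds if $\kappa_0$ is large and $C\mu m^2\le\kappa$. Take the largest such $\mu$. In the three cases it has order $\kappa$, $\kappa^{1/2}$ and $(\kappa/\tau^2)^{1/3}$. Thus $\mu\ge\mu_0$ for large $\kappa_0$, and $J=m\mu\tau_0^2\ge c\mathcal T_i$.

An $\epsilon$-stationary point of $h$ rescales to a $c_0/(2\tau)$-stationary point of $\tilde g$. Choose $\pi$ and the $\Gamma_k$ as in Lemma 5. By Lemmas 4(iii) and 5, the probability that all $\|\Gamma_k\|\le12\eta$ and the algorithm succeeds tends to zero.

The unit sphere of $\mathbb R^n$ has a $1/8$-net with at most $17^n$ points, and $\|\Gamma_k\|$ is at most twice its maximum over $k$-tuples from the net. Hence

$$\Pr(\|\Gamma_k\|>12\eta)\le2\cdot17^{4n}e^{-18n}\to0.$$

For large $n$, averaging gives a problem in $\mathcal P_i$ on which the success probability is below $1/2$. $\blacksquare$

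For $R_0=\infty$, the hypotheses of Theorem 3 hold for all small $\epsilon$. Theorems 1–3 then prove the table in Section I.

The hard problems also satisfy Assumption 1 of [1], with $\psi$ the part of degree $d$ and $f$ the remainder. Their $\epsilon$-stationary points have norm at least $cR$. By the last statement of Theorem 1, CPGD needs at least $c\kappa$ cycles on all three families. It is therefore optimal on $\mathcal P_1$ for fixed $N$, but not on $\mathcal P_2$ or $\mathcal P_3$.

## V. ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION

The application studied in [1] is

$$\min_{W\ge0,\;V\ge0}\;h(W,V)=\tfrac12\|X-WV\|_F^2+\tfrac\lambda2\|I-VV^T\|_F^2.$$

This is a nonnegative quartic. After translating $(W_0,V_0)$ to the origin, it belongs to $\mathcal P_2$ with $\Delta=h(W_0,V_0)$, so RPAG needs no probes. With $(\bar W,\bar V)$ the extrapolated point, an inner step of epoch $k$ is

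$$W^+=\max\Big(\bar W-\tfrac1\ell\big[(\bar W\bar V-X)\bar V^T+\nu(\bar W-W_k)\big],0\Big),$$

$$V^+=\max\Big(\bar V-\tfrac1\ell\big[\bar W^T(\bar W\bar V-X)+2\lambda(\bar V\bar V^T-I)\bar V+\nu(\bar V-V_k)\big],0\Big).$$

From any nonnegative starting point, RPAG needs $O(\epsilon^{-3})$ gradients, while Theorem 1 guarantees $O(\epsilon^{-4})$ cycles for Algorithm 1. Neither bound assumes bounded iterates or the existence of a minimizer.

There is also a gain when the level set is bounded. Suppose $V_0V_0^T=I$, so that $\Delta$ does not depend on $\lambda$, and let $\lambda\ge\max\{1,8\Delta\}$. On the level set,

$$\|I-VV^T\|_F\le\tfrac12,\qquad\|W\|_F\le\sqrt2\,\|WV\|_F\le\sqrt2\big(\|X\|_F+\sqrt{2\Delta}\big).$$

Thus $R_0=O(1)$ and $H=O(\lambda)$, with constants depending on $X,W_0,V_0$. Theorem 2 gives $O(\lambda^{3/4}\epsilon^{-2})$ gradients, compared with $O(\lambda\epsilon^{-2})$ from Theorem 1. These are upper bounds only, since Theorem 3 concerns the whole class and not this particular model.

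## VI. CONCLUSIONS

Without a bound on the iterates, the first-order complexity of polynomial minimization has exponent $d$, $3d/4$ or $2d/3$. Which one applies depends on where the polynomial is bounded below and on whether constraints are present. CPGD is optimal in the first class, and momentum improves the exponent in the other two.

Two questions remain open. The lower bounds use a very large dimension, so they do not exclude faster methods whose cost depends mildly on $n$. For unconstrained problems with a fixed finite $R_0$, we also do not know whether $\mathcal T_3$ is optimal once $\tau^2>\kappa/\kappa_0$.

## APPENDIX

*Proof of Lemma 1.* Consider one block step $s$ taken at a point $x$. Convexity of the $p$th power gives $H_F\ge H(1+\|x\|+\alpha)^p$. Since $\|s\|\le\alpha$, (2) shows that $H_F$ bounds the Hessian along the step. The projection gives $\langle U_i^T\nabla h(x),s\rangle\le-H_F\|s\|^2$. Hence $h$ decreases by at least $\frac{H_F}2\|s\|^2$.

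Next, $H\alpha^{p+1}\le H_F\alpha\le H(1+\|x\|)^{p+1}$. So $\alpha\le1+\|x\|$ and $H_F\le CH(1+\|x\|)^p$.

The steps of one cycle are mutually orthogonal, so $\|x_{k+1}-x_k\|^2\le2\Delta/H\le2$. Therefore $1+\|x\|\in[w_k/3,3w_k]$ on the convex hull of the points visited in the cycle. This proves the first two claims.

By the optimality condition of the projections, $\nabla h(x_{k+1})+N_Q(x_{k+1})$ contains the vector whose $i$th block is $U_i^T(\nabla h(x_{k+1})-\nabla h(x))-H_Fs$, with $x,s,H_F$ those of the $i$th step. Each block has norm at most $CHw_k^p\|x_{k+1}-x_k\|$. $\blacksquare$

*Proof of Lemma 2.* By scaling, assume $\rho=\theta=1$. Let $P$ be the cubic Taylor polynomial of $\varphi$ at $0$, so that $|\varphi(s)-P(s)|\le s^4/24$. Then

$$3P''(\pm\tfrac13)=P(\pm2)+2P(\mp1)-3P(0)\ge-3-\tfrac{18}{24}.$$

Since $P''$ is affine, $P''\ge-5/4$ on $[-1/3,1/3]$. On that interval $|\varphi''-P''|\le1/18$. $\blacksquare$

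*Proof of Lemma 3.* Recall that $\rho\le1$. The recursion for $t_j$ gives

$$t_{j-1}(t_{j-1}-2)=t_j(t_j-1),\qquad\tfrac12\le t_{j-1}-t_j\le\tfrac34,\qquad0\le\beta_j\le1.\tag{4}$$

On the ball $\mathcal B=\{z:1+\|z\|\le4w_k\}$ we have $\|\nabla^2h_k\|\le\ell$ and $\|\nabla^4h\|\le M=\theta/\rho^4$.

*Step 1: localization.* Call a point $a$ *good* if $h_k(a)\le h(x_k)$ and $h(a)\ge h(x_k)-\theta$. A good point satisfies $\|a-x_k\|\le\sqrt{2\theta/\nu}=\rho/12$.

Suppose $z_{j-1}$ and $z_j$ are good. Then $\|y_j-x_k\|\le\rho/4$. Since $x_k\in Q$, (2) gives

$$\|z_{j+1}-x_k\|\le\big\|(1-\nu/\ell)(y_j-x_k)-\nabla h(y_j)/\ell\big\|\le\tfrac14+w_k.$$

So $y_j$ and $z_{j+1}$ lie in $\mathcal B$.

Let $a\in Q$ be good, and suppose Probe$(a,y_j)$ does not abort. Then $\|y_j-a\|\le\rho/3$, the probed segment lies in $\mathcal B$, and $h(a)\le h(x_k)$. By Lemma 2, $h_k$ is convex on $[a,y_j]$. The point $z_{j+1}$ minimizes over $Q$ the $\ell$-strongly convex quadratic upper model of $h_k$ at $y_j$. Together these facts give

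$$h_k(z_{j+1})\le h_k(a)+\tfrac\ell2\|y_j-a\|^2-\tfrac\ell2\|z_{j+1}-a\|^2.\tag{5}$$

Put $s_j=z_j-z_{j-1}$. With $a=z_j$, (5) shows that $h_k(z_j)+\frac\ell2\|s_j\|^2$ does not increase. By induction, every computed $z_j$ satisfies $h_k(z_j)\le h(x_k)$, and it is good unless the epoch aborts at it. In particular $\delta_k\ge0$.

*Step 2: aborted epochs.* These occur only with the choice of $\theta$ for $\mathcal P_3$. There all points are feasible, $\theta=\epsilon\rho$ and $\nu\theta=288\epsilon^2$. We have $\delta_k>\theta$, which gives the first inequality of the lemma.

If $x_{k+1}$ is one of the $z_j$, then $\|x_{k+1}-x_k\|\le\sqrt{2\delta_k/\nu}\le\delta_k/\epsilon$. Otherwise $\|x_{k+1}-x_k\|\le3\rho\le3\delta_k/\epsilon$.

*Step 3: completed epochs.* The computation is of the type used in [13]. Put $D_j=\frac2\ell(h_k(z_j)-h_k(z_K))$. Taking $a=z_j$ and $a=z_K$ in (5) gives

$$D_{j+1}-D_j\le\beta_j^2\|s_j\|^2-\|s_{j+1}\|^2,\tag{6}$$

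$$D_{j+1}\le\|\beta_js_j-s_{j+1}\|^2+2\langle\beta_js_j-s_{j+1},z_{j+1}-z_K\rangle.\tag{7}$$

For $j=K-1$, inequality (7) has slack exactly $\|y_{K-1}-z_K\|^2$.

Define $a_{K-1}=1$, $a_{j-1}=\beta_ja_j$ and $A_j=(t_j-1)a_j$. Then $A_{j+1}=A_j+a_j$ for $j<K-1$. Add $A_j$ times (6) and $a_j$ times (7) over $j=0:K-1$. The left sides sum to $-A_0D_0$. Since $s_0=0$, summation by parts gives

$$\sum_ja_j\langle\beta_js_j-s_{j+1},z_{j+1}-z_K\rangle=\sum_ja_j\beta_j\langle s_j,s_{j+1}\rangle.$$

This cancels the cross terms of the squares in (7). Keeping the slack, we obtain

$$\|y_{K-1}-z_K\|^2-A_0D_0\le\sum_{j=0}^{K-1}a_j\big[t_j\beta_j^2\|s_j\|^2-(t_j-2)\|s_{j+1}\|^2\big]=0.$$

The last sum telescopes because $a_jt_j\beta_j^2=a_{j-1}(t_{j-1}-2)$ and $t_{K-1}=2$.

By (4), $(t_{j-1}-1)(t_{j-1}+3)\le t_j(t_j+3)$ and $t_0\ge K/2$. Hence

$$A_0=\prod_{j=0}^{K-2}\Big(1-\frac1{t_j}\Big)\le\frac{10}{t_0(t_0+3)}\le\frac{40}{K^2}.$$

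Also $D_0\le2\delta_k/\ell$ and $\|z_K-x_k\|\le\sqrt{2\delta_k/\nu}$. The optimality condition of the last projection now yields

$$S_F(z_K)\le2\ell\|y_{K-1}-z_K\|+\nu\|z_K-x_k\|\le(\sqrt{320}+\sqrt2)\sqrt{\nu\delta_k}\le20\sqrt{\nu\delta_k}.$$

If $S_F(z_K)>\epsilon$, both inequalities of the lemma follow. $\blacksquare$

*Proof of Lemma 4.* Put $\varepsilon=c_0/\tau_0=c_0\mu\sigma$. The constants $c,C$ below do not depend on $c_0$ or $\mu$.

*Step 1: size estimates and removal of the perturbation.* The difference $E=\tilde g-g$ is a form of degree $d$. It satisfies $|E|\le36\eta r^d$, and hence $\|\nabla E\|\le C\eta r^{d-1}$. On the unit sphere we have $|\sum_jz_{j-1}z_j|\le1$, $q\le2m^2$ and $B\le C\mu m^2$. This proves (i) for small $\eta$.

In case 1, on $Q$ we have $0\le\mu\sum_jz_{j-1}z_j\le1$ and $|E|\le12\eta\|x\|^2$. For small $\eta$ it follows that

$$\tilde g\ge\tfrac12\|x\|^2-2,\qquad\langle\nabla_x\tilde g,x\rangle\ge\|x\|^2-2.$$

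In cases 2 and 3, on the whole space,

$$\tilde g\ge\tfrac12r^d-r,\qquad\langle\nabla\tilde g,y\rangle\ge\tfrac d2r^d-r.$$

This proves (ii).

Now let $y$ be $\varepsilon/2$-stationary for $\tilde g$. Apply (3) to the feasible direction $(0,-x)$ in case 1, and to $-y$ otherwise. This gives $\|x\|\le2$ and $r\le3$. For small $\eta$ we then have $\|\nabla E(y)\|\le\varepsilon/2$, so $y$ is $\varepsilon$-stationary for $g$. We work with $g$ from now on.

*Step 2: case 1.* Since $\partial_tg\le-1$ on $Q$, (3) forces $t=1$, that is, $z_0=\sigma$. If $z_{j-1}=\sigma$, then $\partial g/\partial z_j\le2\sigma-\mu\sigma<-\varepsilon$, which forces $z_j=\sigma$. By induction $z_J=\sigma$.

*Step 3: location of $y$ in cases 2 and 3.* We have $y\neq0$, because $\partial_tg(0)=-1$. Put $\Phi=1+\mu q/r^2+B/r^4\ge1$, so that $g=-t+r^d\Phi$. With $e_t$ the unit vector of the coordinate $t$,

$$\nabla g=-e_t+\gamma y+\mu r^p\nabla q+r^{p-2}\nabla B,\qquad0\le\gamma\le r^p(2+p\Phi).\tag{8}$$

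Since $\mu m\sigma^2=m/T\le1$, we have $|\mu\,\partial_tq|\le\sqrt{2\mu q}\le\sqrt2\,r\Phi^{1/2}$. We also have $|\partial_tB|\le Cr^3\Phi^{3/4}$. In case 2 this follows from $|\partial_tB|=4|t|\sqrt B$. In case 3 it follows from $\partial_t\Upsilon=(t^3-u^3)/3$, the bound $u^4\le C(\Upsilon+t^4)$ and Hölder's inequality.

Applying (3) to the directions $-y$ and $e_t$ gives

$$d\,r^d\Phi\le t+\varepsilon r,\qquad1-\varepsilon\le p\,r^{d-1}\Phi+Cr^{d-1}\Phi^{3/4}.$$

The first inequality gives $r^{d-1}\Phi\le(1+\varepsilon)/d$. For $\varepsilon\le1/(2d)$, the second then gives $Cr^{d-1}\Phi^{3/4}\ge1/d$. Hence $\Phi\le C$ and $c\le r\le1$. Moreover $t\ge d\,r^d-\varepsilon$. For small $c_0$ there is therefore a constant $c_1$, depending only on $d$, with

$$c_1\le t\le r\le1,\qquad0\le\gamma\le C.\tag{9}$$

This argument did not use the width of the box, so we may use this $c_1$ to define $Q$ in case 2.

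For $i=1:T$, let $b_i$ be the direction along which each $v_j$ grows at rate $\max\{0,1-|j-im|/m\}$, all other coordinates being fixed. Put $\bar v=\max_{0\le j\le J}|v_j|$ and $u_{T+1}=u_T$. Direct computation gives

$$\|b_i\|^2\le2,\qquad|\langle y,b_i\rangle|\le2\bar v,\qquad\langle\nabla q,b_i\rangle=2u_i-u_{i-1}-u_{i+1}.\tag{10}$$

*Step 4: case 2.* Write $\bar\sigma=c_1\sigma/2$ and $Z=r^2-\mu\sum_{i=1}^Tu_i^2$. By (9), we have $u_0\ge\bar\sigma$, $r^2/2\le Z\le1$ and $\bar v\le\sqrt m\,\sigma$.

Suppose $u_{i-1}\ge\bar\sigma>u_i$ for some $i$. Since $\langle\nabla B,b_i\rangle=4Z(\langle y,b_i\rangle-\mu u_i)$, (8) and (10) give

$$\langle\nabla g,b_i\rangle\le C\sqrt m\,\sigma-\mu r^pu_{i-1}<-2\varepsilon$$

for large $\mu$ and small $c_0$.

Delete from $b_i$ the components at which $z_j=\bar\sigma$. The resulting direction is feasible. No deleted index is a multiple of $m$, so there $v_j=\sqrt m\,\bar\sigma$. For large $\mu$ this is at least $v_{j-1}$ and $v_{j+1}$. By (8), $\partial g/\partial z_j\ge0$ at each deleted index, so the deletion does not increase the directional derivative. This contradicts (3). By induction $z_J=u_T=\bar\sigma$.

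*Step 5: case 3, a bound on $\bar v$.* Put $\bar u=\max_{0\le i\le T}|u_i|$. On a cell $(i-1)m\le j\le im$, let $\omega_j$ be $v_j$ minus the linear interpolant of the two end values. Let $b$ be the direction along which these $v_j$ change at rate $\omega_j$. Then $\|b\|\le\|\omega\|_\infty$, $|\langle y,b\rangle|\le\bar v\|\omega\|_\infty$ and $\langle\nabla B,b\rangle=0$. Furthermore,

$$\langle\nabla q,b\rangle=m\sum_j(\omega_j-\omega_{j-1})^2\ge\|\omega\|_\infty^2.$$

So (8) and (9) give $c\mu\|\omega\|_\infty\le\varepsilon+C\bar v$. For large $\mu$ and small $c_0$, it follows that $\bar v\le2\bar u+\sigma$.

Suppose $\bar u>2\sigma$. Then $\bar u=|u_i|$ for some $i\ge1$. Both $\langle\nabla q,b_i\rangle$ and

$$\langle\nabla B,b_i\rangle=\mu\sigma\,(u_i/\sigma)^2(u_i/\sigma-t)$$

have the sign of $u_i$ or vanish, and the latter has modulus at least $2\mu\bar u$. Thus $c\mu\bar u\le2\varepsilon+C\bar u$, which is impossible for large $\mu$ and small $c_0$. Hence $\bar v\le5\sigma$.

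*Step 6: case 3, propagation.* Put $\hat u_i=u_i/(\sigma t)$, $a=r^2/t^2\in[1,C]$ and $D_i=a(\hat u_i-\hat u_{i+1})$. Then $\hat u_0=1$ and $D_T=0$. Divide the inequality $\langle\nabla g,b_i\rangle\ge-2\varepsilon$ by $\mu\sigma r^{p-2}t^3$. This gives

$$D_i\ge D_{i-1}+\hat u_i^2(1-\hat u_i)-\zeta,\qquad\zeta=C(c_0+1/\mu).\tag{11}$$

We may assume $(24a+2)\zeta\le1/16$.

Suppose $\hat u_T<1/2$, and let $i_0$ be the last index with $\hat u_{i_0}\ge1/2$. With $s=\hat u_{i_0+1}<1/2$, (11) gives

$$D_{i_0+1}\ge\tfrac12-s+\tfrac12s^2-\zeta\ge\tfrac18-\zeta.$$

At each later index, $D_i\ge D_{i-1}-\zeta$, and $D_i\ge D_{i-1}$ if $\hat u_i\le-1$. As long as the $D_i$ are at least $1/16$, the $\hat u_i$ fall by at least $1/(16a)$ per step, so at most $24a+1$ of them exceed $-1$. By induction,

$$D_i\ge\tfrac18-(24a+2)\zeta\ge\tfrac1{16}\qquad\text{for }i_0<i\le T.$$

This contradicts $D_T=0$. Hence $z_J=u_T\ge c_1\sigma/2$. $\blacksquare$

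*Proof of Lemma 5.* We may assume that there are exactly $J-1$ queries, and we regard the output as a $J$th point. Let $\mathcal V_s$ be the span of the $x$-parts of the first $s$ points.

*Step 1: a stronger oracle.* In $\bigoplus_{k=2}^4(\mathbb R^n)^{\otimes k}$, let $\mathcal E_s$ be the span of the elementary tensors having all but at most one factor in $\mathcal V_s$, and let $\mathcal E_0=\{0\}$. Let $\Pi_s$ be the orthogonal projection onto $\mathcal E_s\cap\mathcal E_{s-1}^\perp$.

Represent each monomial $z_{j_1}\cdots z_{j_k}$ by $e_{\pi(j_1)}\otimes\dots\otimes e_{\pi(j_k)}$. Let $A$ be the resulting representation of $(P_2,P_3,P_4)$, and let $\Gamma=(\Gamma_2,\Gamma_3,\Gamma_4)$.

Let the $s$th answer be $\Pi_s(A+\Gamma)$ together with $\pi(1)$. The first $s$ answers determine the values and gradients of all $P_k+\Gamma_k$ at points of $\mathcal V_s$, and they determine $P_1$. So they determine the true oracle answers, and it suffices to treat this oracle.

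The $\Pi_s$ have mutually orthogonal ranges, and each is determined by the seed and the earlier answers. Given the seed, $\pi$ and the earlier answers, the $s$th answer is therefore Gaussian on the range of $\Pi_s$, with mean $\Pi_sA$ and covariance $(\eta^2/n)I$. Call the joint law $\mathbb P$.

*Step 2: a reference law.* Let $A_s$ retain only the monomials in $z_1,\dots,z_s$. Define $\mathbb Q$ like $\mathbb P$, but with mean $\Pi_sA_s$ at step $s$.

Under $\mathbb Q$, the first $s-1$ answers depend on $\pi$ only through $\pi(1),\dots,\pi(s-1)$. Given these values and $\mathcal V_s$, each $\pi(j)$ with $j\ge s$ is uniform on the remaining indices. Hence

$$\mathbb E_{\mathbb Q}\|\operatorname{proj}_{\mathcal V_s}e_{\pi(j)}\|^2\le\frac{s}{n-s+1},\qquad j\ge s.\tag{12}$$

By the chain property, every elementary tensor in $A-A_s$ has two factors $e_{\pi(j)},e_{\pi(j')}$ with $j,j'\ge s$. Replacing both by their components orthogonal to $\mathcal V_s$ gives a tensor orthogonal to $\mathcal E_s$. So the projection of the original tensor onto $\mathcal E_s$ has norm at most

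$$\|\operatorname{proj}_{\mathcal V_s}e_{\pi(j)}\|+\|\operatorname{proj}_{\mathcal V_s}e_{\pi(j')}\|.$$

The number of monomials and their coefficients do not depend on $n$. By (12), the normalized shift $\chi_s=\sqrt n\,\|\Pi_s(A-A_s)\|/\eta$ therefore has a second moment under $\mathbb Q$ that stays bounded as $n\to\infty$.

*Step 3: contiguity.* Let $\mathcal F_s$ be generated by the seed, $\pi$ and the first $s$ answers. We claim that for events $\Omega_n\in\mathcal F_s$,

$$\mathbb Q(\Omega_n)\to0\quad\Longrightarrow\quad\mathbb P(\Omega_n)\to0.$$

For $s=0$ the two laws agree. For the induction step, the likelihood ratio of the two conditional Gaussian laws has second moment $e^{\chi_s^2}$ under the reference law. The Cauchy–Schwarz inequality gives

$$\mathbb P(\Omega_n\mid\mathcal F_{s-1})\le e^{\chi_s^2/2}\,\mathbb Q(\Omega_n\mid\mathcal F_{s-1})^{1/2}.$$

The right side is $\mathcal F_{s-1}$-measurable and tends to zero in $\mathbb Q$-probability. By the induction hypothesis it also tends to zero in $\mathbb P$-probability. The left side is at most one, so $\mathbb P(\Omega_n)\to0$.

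Finally, take $\Omega_n=\{\|\operatorname{proj}_{\mathcal V_J}e_{\pi(J)}\|>a\}\in\mathcal F_{J-1}$. By (12), $\mathbb Q(\Omega_n)\to0$, so $\mathbb P(\Omega_n)\to0$. Since $\hat x\in\mathcal V_J$, outside $\Omega_n$ we have $|\hat x_{\pi(J)}|\le a\|\hat x\|$. $\blacksquare$
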